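# Adaptive Preconditioning for Noncommutative Martingales: Running Maxima and the Davis Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davis theorem states that the square function and the maximal function of a classical martingale have comparable $L_1$ norms. For noncommutative martingales, Junge and Xu showed that one half of this comparison is false. The other half, the inclusion $\mathcal H^1_{\max}\subset\mathcal H^1$, was left open. We prove it in two steps, using the analysis of AdaGrad-type preconditioners. First, we show that such a preconditioner can replace the running maximum: if an adapted sequence of operators has a majorant, then it has an adapted increasing majorant whose trace is larger by at most a constant factor. Second, we characterize the Hardy spaces $\mathcal H^1$ and $\mathcal H^1_c$ through increasing preconditioners, which gives a two-sided noncommutative Davis theorem. Together, these results yield $\|x\|_{\mathcal H^1}\le 12\|x\|_{\mathcal H^1_{\max}}$ and, by duality, Garsia's representation of noncommutative BMO martingales.

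## 1 Introduction

Much of classical martingale theory has been extended to operator algebras. This includes the Burkholder–Gundy inequalities and the $\mathcal H^1$–BMO duality (Pisier and Xu, 1997), Doob's inequality (Junge, 2002), and the Davis decomposition (Perrin, 2009; Junge and Mei, 2010). Maximal functions in $L_1$ are less well understood, largely because two operators need not have a least upper bound. The purpose of this paper is to overcome this obstacle with a tool from adaptive optimization.

Throughout, $\mathcal M$ is a von Neumann algebra with a faithful normal tracial state $\tau$. We fix unital von Neumann subalgebras $\mathcal M_1\subset\mathcal M_2\subset\cdots$ with trace-preserving conditional expectations $\mathcal E_n$. A martingale is a sequence $x=(x_n)_{n\ge1}$ satisfying

$$x_n\in L_1(\mathcal M_n),\qquad \mathcal E_n x_{n+1}=x_n. \tag{1}$$

Its differences are $d_n=x_n-x_{n-1}$, where $x_0=0$.

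### 1.1 Baseline Result: the Davis Theorem

For commutative $\mathcal M$, Davis (1970) proved that

$$C^{-1}\,\mathbb E\Big(\sum\nolimits_n|d_n|^2\Big)^{1/2}\le \mathbb E\sup_n|x_n|\le C\,\mathbb E\Big(\sum\nolimits_n|d_n|^2\Big)^{1/2} \tag{2}$$

with a universal constant $C$. The standard proofs of the left inequality use the running maximum $\max_{k\le n}|x_k|$. This process is adapted and increasing, it dominates $|x_n|$, and it never exceeds $\sup_n|x_n|$.

### 1.2 Noncommutative Hardy Spaces

Pisier and Xu (1997) defined the column, row, and mixed Hardy norms:

$$\|x\|_{\mathcal H^1_c}=\sup_N\tau\Big[\Big(\sum_{n\le N}d_n^*d_n\Big)^{1/2}\Big],\quad \|x\|_{\mathcal H^1_r}=\|x^*\|_{\mathcal H^1_c},\quad \|x\|_{\mathcal H^1}=\inf_{x=y+y'}\big(\|y\|_{\mathcal H^1_c}+\|y'\|_{\mathcal H^1_r}\big),$$

where $y$ and $y'$ are martingales. The standard replacement for $\mathbb E\sup_n|x_n|$ is the $L_1(\mathcal M;\ell_\infty)$ norm of Pisier (1998) and Junge (2002):

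$$\|x\|_{\mathcal H^1_{\max}}=\inf\big\{\|\alpha\|_2\|\beta\|_2:\ x_n=\alpha y_n\beta\ \text{ and }\ \|y_n\|_\infty\le1\ \text{ for all }n\big\}. \tag{3}$$

For self-adjoint $x$, it equals the infimum of $\tau(a)$ over all $a$ with $-a\preceq x_n\preceq a$ for every $n$.

Junge and Xu (2005) showed that these two norms are not equivalent: the right inequality in (2) fails in general. The left inequality was left undecided (see the introduction of Perrin, 2009), and we are not aware of a later resolution. Its analogue for $p>1$ follows from the Burkholder–Gundy inequalities, but with a constant that blows up as $p\to1$. This leaves the following question:

> **Q1.** *Does $\|x\|_{\mathcal H^1}\le C\|x\|_{\mathcal H^1_{\max}}$ hold for all noncommutative martingales with a universal constant $C$?*

In view of the counterexample, a two-sided theorem requires a different maximal quantity. This leads to a second question:

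> **Q2.** *Is there a quantity that equals $\mathbb E\sup_n|x_n|$ in the commutative case and is equivalent to $\|x\|_{\mathcal H^1}$ in general?*

### 1.3 Running Maxima and Adaptive Preconditioning

**The missing running maximum.** A majorant $a$ of the operators $\pm x_n$ may depend on the whole future. The operators $\mathcal E_na$ are adapted majorants, but they do not increase. The minimal-trace majorants of $\pm x_1,\dots,\pm x_n$ need not increase either. We therefore have to build an increasing sequence online and make it compete with an operator known only in hindsight.

**Adaptive preconditioning.** The analysis of AdaGrad-type methods by Kovalev (2025), which builds on Duchi et al. (2011) and Gupta et al. (2017), solves a problem of this form. The inverse preconditioner is the square root of an accumulated sum, so it increases by the Löwner–Heinz theorem. Its trace is then bounded in terms of the trace of an unknown smoothness operator, with which it need not commute. The bound comes from an inequality in which the quantity to be estimated appears on both sides.

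That analysis applies to any space of operators that is closed under functional calculus and admits an order-preserving projection. The self-adjoint part of $\mathcal M_n$, with the projection $\mathcal E_n$, has both properties. We let this space grow with $n$ and give the majorant $a$ the role of the smoothness operator.

### 1.4 Contributions and Related Work

We answer both questions affirmatively.

**(i)** In Section 3, we construct a noncommutative running maximum. An adapted sequence with a majorant in $L_p$, $0<p<\infty$, has an adapted increasing majorant of comparable norm (Theorem 1).

**(ii)** In Section 4, we show that $\|x\|_{\mathcal H^1}$ is equivalent to the least trace of an increasing preconditioner that turns every $x_n$ into a contraction (Theorem 2). This answers Q2. Combined with (i), it answers Q1 with $C=(2+\sqrt2)^2$ (Theorem 3).

We treat only finite traces and do not optimize the constants. The closest earlier results are the following.

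**Asymmetric maximal inequalities.** Hong et al. (2016) proved representations $\mathcal E_nx=au_n+v_nb$ for $x\in L_p$, $1<p<2$, with contractions $u_n,v_n$ and fixed $a,b\in L_p$. They also obtained a form of the Davis theorem at $p=1$, with asymmetric maximal norms and variants of the Hardy norms. Our Definition 1 resembles their representation, but its weights increase with $n$. The inequality in Q1 involves the standard norm on each side.

**Decompositions and weights.** Separating the jumps of the running maximum is the idea of Davis (1970). Its noncommutative counterparts (Perrin, 2009; Junge and Mei, 2010) start from the square function, and so presuppose $x\in\mathcal H^1$. Weighting differences by an increasing process is a classical device (Garsia, 1973). Our Lemma 3 is a form of a trace inequality used by both Pisier and Xu (1997) and Duchi et al. (2011).

**Regret bounds and martingales.** Beiglböck and Siorpaes (2015) gave pathwise proofs of (2). Rakhlin and Sridharan (2017) related regret bounds to classical martingale inequalities in general. Section 4 follows this viewpoint in the operator setting.

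## 2 Preliminaries

**Notation.** Algebraic operations take place in the $*$-algebra of $\tau$-measurable operators, ordered by $\preceq$. We write $|y|=(y^*y)^{1/2}$ and $\|y\|_p=\tau(|y|^p)^{1/p}$. For self-adjoint $y$, $y_+$ is its positive part, $\mathbf 1_I(y)$ is a spectral projection, and $\pm y\preceq a$ means that both inequalities hold. A contraction is an operator with $\|z\|_\infty\le1$. For $z\in\mathcal M$ and $g\in L_1$, we set $\langle z,g\rangle=\operatorname{Re}\tau(z^*g)$. A sequence $(y_n)$ is adapted if each $y_n$ is affiliated with $\mathcal M_n$, and increasing if $y_n\preceq y_{n+1}$. We write $\Delta y_n=y_n-y_{n-1}$. All sequences vanish at index $0$, and $\mathcal E_0=0$.

### 2.1 Preconditioning Framework

We first define the maximal quantity that answers Q2.

**Definition 1.** A *preconditioned representation* of an adapted sequence $x$ consists of adapted increasing sequences $(u_n),(w_n)$ of positive operators in $L_1$ and contractions $z_n\in\mathcal M_n$ such that

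$$x_n=\mathbf J_nz_n,\qquad\text{where}\quad \mathbf J_nz=u_nz+zw_n. \tag{4}$$

We denote by $\mathcal R(x)$ the infimum of $\sup_n\tau(u_n+w_n)$ over all such representations. The same infimum under the restriction $u_n\equiv0$ is denoted by $\mathcal R_c(x)$.

For commutative $\mathcal M$, (4) forces $u_n+w_n\ge\max_{k\le n}|x_k|$, and equality is attainable with $u_n=0$. In this case, $\mathcal R(x)=\mathcal R_c(x)=\mathbb E\sup_n|x_n|$.

For a map $\mathbf Jz=uz+zw$ with positive $u,w\in L_1$, the form $\langle z,\mathbf Jz'\rangle$ is symmetric on $\mathcal M$, and

$$\|z\|_{\mathbf J}^2:=\langle z,\mathbf Jz\rangle=\|u^{1/2}z\|_2^2+\|zw^{1/2}\|_2^2\le\|z\|_\infty^2\,\tau(u+w). \tag{5}$$

The following standard property of the Lyapunov equation converts order bounds into representations of the form (4).

**Lemma 1.** *Let $x,w\in L_1(\mathcal M_n)$ be self-adjoint, with $\pm x\preceq w$ and $w\succeq\delta1$ for some $\delta>0$. Then $x=\frac12(wz+zw)$ for a contraction $z\in\mathcal M_n$.*

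### 2.2 Operator Inequalities

We use the following standard facts; see Fack and Kosaki (1986) and Pisier and Xu (2003) for background.

- **(F1)** For $0<\theta\le1$, the function $t^\theta$ is operator monotone and operator concave on $[0,\infty)$. The function $1/t$ is operator decreasing on $(0,\infty)$.
- **(F2)** Let $f\ge0$ be continuous and nondecreasing. Then $y\preceq y'$ implies $\tau(f(y))\le\tau(f(y'))$. Moreover, $\tau(f(g^*g))=\tau(f(gg^*))$.
- **(F3)** (Klein's inequality.) If $f$ is concave and $C^1$ on an interval containing the spectra of self-adjoint $y,y'\in\mathcal M$, then $\tau(f(y'))\le\tau(f(y))+\tau(f'(y)(y'-y))$.
- **(F4)** (Douglas' lemma.) If $g,h$ are affiliated with $\mathcal M_n$ and $g^*g\preceq h^*h$, then $g=zh$ for a contraction $z\in\mathcal M_n$.
- **(F5)** The expression $\|(g_n)\|_{c}=\tau[(\sum_{n\le N}g_n^*g_n)^{1/2}]$ is a norm on $N$-tuples in $L_1$. By the triangle and Hölder inequalities, $\|(g_n)\|_c\le\sum_n\|g_n\|_1$ and $\|(g_n\beta)\|_c\le(\sum_n\|g_n\|_2^2)^{1/2}\|\beta\|_2$.

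The next lemma is the main new ingredient. For commuting operators it is immediate, because $A\succeq|Y|$. In general, $\pm Y\preceq A$ does not imply $|Y|\preceq A$, but the conclusion still holds with the same constant.

**Lemma 2.** *Let $Y,A\in\mathcal M$ be self-adjoint with $\pm Y\preceq A$, and let $P=\mathbf 1_{(1,\infty)}(|Y|)$. Then*

$$\tau\big(P(1+A)^{-1}\big)\le\tfrac12\tau(P). \tag{6}$$

We also need the basic AdaGrad estimate in a form that allows unbounded and non-invertible operators.

**Lemma 3.** *Let $c_1,c_2,\ldots\in L_1$ and $s_n=(\sum_{k\le n}c_k^*c_k)^{1/2}$. Then $(s_n)$ is increasing, and for all $z\in\mathcal M$,*

$$2\langle z,c_n\rangle\le\|zs_n^{1/2}\|_2^2+2\tau(\Delta s_n). \tag{7}$$

## 3 Running Maxima via Adaptive Preconditioning

### 3.1 General Algorithm and its Analysis

Algorithm 1 maintains an accumulated sum $S$ and a preconditioner $W$. When $W$ fails to dominate $\pm x_n$, it adds the violating directions to $S$. For $p=1$, the rule $W=S^{1/2}$ is that of full-matrix AdaGrad.

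> **Algorithm 1** (Adaptive Running Maximum)
>
> **Input:** self-adjoint $x_n\in\mathcal M_n$; parameters $p,\delta,\eta>0$; tolerances $\epsilon_n>0$.
>
> Set $S=\delta^{p+1}1$. For $n=1,2,\ldots$:
>
> 1. Compute $W=S^{1/(p+1)}$, $Y=W^{-1/2}x_nW^{-1/2}$, and $P=\mathbf 1_{(1,\infty)}(|Y|)$.
> 2. If $\tau(P)>\epsilon_n$, replace $S$ by $S+\eta\delta^p\,W^{1/2}PW^{1/2}$ and return to line 1.
> 3. Otherwise, **output** $W_n=W$ and proceed to the next $n$.

The algorithm is never given a majorant. Lemma 4 shows that it nevertheless competes with every majorant.

**Lemma 4.** *Suppose that $\kappa=(1+\eta)2^{-1/(p+1)}<1$ and that $a\in\mathcal M$ satisfies $\pm x_n\preceq a$ for $n\le N$. Then Algorithm 1 outputs $W_1,\dots,W_N$ after finitely many updates. Moreover, $W_n\in\mathcal M_n$, $\delta1\preceq W_1\preceq\dots\preceq W_N$, and*

$$(1-\kappa)\,\tau(W_N^p)\le\tau(a^p)+\delta^p. \tag{8}$$

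Truncating unbounded operators and correcting the small remaining violations gives the main result of this section. It requires no martingale property.

**Theorem 1.** *Let $0<p<\infty$ and $\epsilon>0$. Let $(x_n)$ be an adapted sequence of self-adjoint operators in $L_p$, and let $a\in L_p$ satisfy $\pm x_n\preceq a$ for all $n$. Then there is an adapted increasing sequence $(w_n)$, bounded below by a positive multiple of $1$, such that*

$$\pm x_n\preceq w_n\quad\text{and}\quad\sup_n\|w_n\|_p\le\gamma_p\|a\|_p+\epsilon,\qquad\text{where}\quad\gamma_p=\big(1-2^{-1/(p+1)}\big)^{-1/p}. \tag{9}$$

*In particular, $\gamma_1=2+\sqrt2$.*

### 3.2 Related Constructions

**Connection with matrix smoothness.** For $p=1$, positive $x_n$, and invertible $a$, the argument of Kovalev (2025, Lemma 6) applies almost directly. With $A=W^{-1/2}aW^{-1/2}$, we have $P\preceq Y\preceq A$. Hence every increment $G$ of $S$ satisfies $\tau(a^{-1}G)\le\tau(W^{-1}G)$. The right-hand sides sum to at most $2(1+\eta)\tau(W)$, so the Cauchy–Schwarz inequality gives the self-bounding estimate

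$$\tau(W)^2\le\tau(a)\,\tau(a^{-1}S)\le\tau(a)\big[\delta^2\tau(a^{-1})+2(1+\eta)\tau(W)\big].$$

This argument fails for indefinite $x_n$. For example, $Y=\begin{pmatrix}0&2\\2&0\end{pmatrix}$ and $A=\operatorname{diag}(2t,2/t)$ satisfy $\pm Y\preceq A$ and $P=1$, while $\tau(A^{-1})$ is unbounded in $t$. For this reason, we compare $W$ with $a+W$ and use Lemma 2.

**Connection with Doob's inequality.** For $1<p<\infty$ and self-adjoint $x\in L_p$, Junge (2002) provides a majorant of all $\pm\mathcal E_nx$ with norm at most $C_p\|x\|_p$. Theorem 1 replaces it by an adapted increasing process, as in the classical statement.

**Connection with online covering.** For matrices, Algorithm 1 together with the correction in Appendix B.2 maintains an increasing upper bound for $\pm x_1,\pm x_2,\ldots$ online. Up to arbitrarily small losses, its trace is within the factor $2+\sqrt2$ of the offline optimum, in every dimension. The guarantees for general online covering semidefinite programs are logarithmic in the dimension (Elad et al., 2016).

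## 4 The Noncommutative Davis Theorem

### 4.1 General Two-Sided Estimate

We regard the contractions $z_n$ in (4) as the iterates of a preconditioned method driven by the differences $d_n$. The telescoping argument behind AdaGrad's regret bound (compare Kovalev, 2025, Lemma 5) then gives two identities.

**Lemma 5.** *Every preconditioned representation of a martingale satisfies*

$$\sum_{n\le N}\|\Delta z_n\|^2_{\mathbf J_n}=\|z_N\|^2_{\mathbf J_N}+\sum_{n\le N}\|z_{n-1}\|^2_{\Delta\mathbf J_n}, \tag{10}$$

$$2\sum_{n\le N}\langle\Delta z_n,d_n\rangle=\|z_N\|^2_{\mathbf J_N}+\sum_{n\le N}\|z_n\|^2_{\Delta\mathbf J_n}+\sum_{n\le N}\|\Delta z_n\|^2_{\mathbf J_{n-1}}. \tag{11}$$

By (10), the trace of the preconditioner controls the total squared movement of the iterates. This gives a bound on the square function.

**Lemma 6.** *Every martingale satisfies $\|x\|_{\mathcal H^1}\le(2+\sqrt2)\mathcal R(x)$ and $\|x\|_{\mathcal H^1_c}\le(2+\sqrt2)\mathcal R_c(x)$.*

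For the converse, we use Algorithm 2. Its initial weights are the row and column square functions, which have the form of the ASGO/One-sided Shampoo preconditioners (An et al., 2025; Xie et al., 2025). It takes a step constrained to the unit ball and then adds the multiplier of the constraint to the preconditioner.

> **Algorithm 2** (Preconditioned Representation of a Martingale)
>
> **Input:** a martingale $x$ and adapted $c_n,b_n\in L_1$ with $d_n=c_n+b_n$.
>
> Set $\ell_0=0$. For $n=1,2,\ldots$:
>
> 1. Compute $s_n=(\sum_{k\le n}c_k^*c_k)^{1/2}$ and $u_n=(\sum_{k\le n}b_kb_k^*)^{1/2}$.
> 2. Define $\mathbf V_nz=u_nz+z(s_n+\ell_{n-1})$.
> 3. Choose a maximizer $z_n$ of $2\langle z,x_n\rangle-\|z\|^2_{\mathbf V_n}$ over the contractions in $\mathcal M_n$.
> 4. Compute $r_n=x_n-\mathbf V_nz_n$ and $\ell_n=\ell_{n-1}+|r_n|$.
> 5. **Output** $u_n$, $w_n=s_n+\ell_n$, and $z_n$.

**Lemma 7.** *Algorithm 2 is well defined and outputs a preconditioned representation of $x$ with $\tau(u_N+w_N)\le7\tau(u_N+s_N)$ for all $N$.*

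Lemmas 6 and 7 together answer Q2.

**Theorem 2.** *Every martingale satisfies*

$$\frac{\|x\|_{\mathcal H^1}}{2+\sqrt2}\le\mathcal R(x)\le7\|x\|_{\mathcal H^1},\qquad \frac{\|x\|_{\mathcal H^1_c}}{2+\sqrt2}\le\mathcal R_c(x)\le7\|x\|_{\mathcal H^1_c}. \tag{12}$$

Finally, Theorem 1 and Lemma 1 turn any factorization in (3) into a preconditioned representation. This answers Q1 and also gives a column version.

**Theorem 3.** *Every martingale satisfies*

$$\|x\|_{\mathcal H^1}\le(2+\sqrt2)^2\,\|x\|_{\mathcal H^1_{\max}}. \tag{13}$$

*Moreover, if $a\in L_1$ is positive and $x_n^*x_n\preceq a^2$ for all $n$, then $\|x\|_{\mathcal H^1_c}\le10\,\tau(a)$.*

Thus $\mathcal H^1_{\max}\subset\mathcal H^1$ for every filtration. By Junge and Xu (2005), the inclusion can be strict.

### 4.2 Matrix Martingales and BMO

Let $(X_n)$ be a classical martingale of Hermitian matrices. Let $A$ be any random matrix, not necessarily adapted, with $\pm X_n\preceq A$ for all $n$. Changing the signs of the differences preserves the $\mathcal H^1$ norm, and $\|x_N\|_1\le\mathcal R(x)$ by (4). Hence Theorems 2 and 3 give

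$$\mathbb E\,\Big\|\sum_{n\le N}\varepsilon_n\Delta X_n\Big\|_{\mathrm{tr}}\le82\,\mathbb E\operatorname{tr}A \tag{14}$$

for all signs $\varepsilon_n=\pm1$, independently of $N$ and of the matrix size.

Next, we dualize Theorem 3. For self-adjoint $b\in\mathcal M_N$, let

$$\|b\|_{\mathrm{BMO}}=\max_{n\le N}\big\|\mathcal E_n\big[(b-\mathcal E_{n-1}b)^2\big]\big\|_\infty^{1/2}.$$

Pisier and Xu (1997, Appendix) proved the Fefferman inequality

$$|\tau(bx_N)|\le\sqrt2\,\|b\|_{\mathrm{BMO}}\|x\|_{\mathcal H^1}. \tag{15}$$

Combining it with (13) extends the classical representation of Garsia (1973) to operators.

**Theorem 4.** *For every self-adjoint $b\in\mathcal M_N$, there are positive $y_n^+,y_n^-\in\mathcal M$ such that*

$$b=\sum_{n\le N}\mathcal E_n(y_n^+-y_n^-)\qquad\text{and}\qquad\Big\|\sum_{n\le N}(y_n^++y_n^-)\Big\|_\infty\le17\,\|b\|_{\mathrm{BMO}}. \tag{16}$$

# Appendix

## A Proofs for Section 2

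### A.1 Proof of Lemma 1

Define $z=2\int_0^\infty e^{-tw}xe^{-tw}\,dt$. The integrand is continuous in $L_1(\mathcal M_n)$ and has norm at most $e^{-2\delta t}\|x\|_1$, so the integral converges. From $\pm x\preceq w$, we get

$$\pm z\preceq2\int_0^\infty we^{-2tw}\,dt=1.$$

Hence $z$ is a contraction in $\mathcal M_n$.

Let $q=\mathbf 1_{[0,k]}(w)$. The operator $qw$ is bounded, and so

$$\tfrac12q(wz+zw)q=-\int_0^\infty\frac{d}{dt}\big(qe^{-tw}xe^{-tw}q\big)\,dt=qxq.$$

Letting $k\to\infty$ in $L_1$ proves the claim. ∎

### A.2 Proof of Lemma 2

We may assume $P\ne0$. The hypothesis implies $A\succeq0$. Replacing $A$ by $A+t1$ and letting $t\downarrow0$ at the end, we may also assume $A\succeq t1$ for some $t>0$.

Let $B=(1+A)^{-1}$, $b=PBP$, and $X=YP$. By the definition of $P$, we have $X^2\succeq P$ and $(1\pm Y)(1-P)\succeq0$. Therefore,

$$B^{-1}\succeq1\pm Y\succeq P\pm X.$$

Multiplying by $PB$ on the left and by $BP$ on the right gives $b\succeq b(P\pm X)b$.

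From now on, we work in the algebra $P\mathcal MP$, whose unit is $P$. We have $(1+\|A\|_\infty)^{-1}P\preceq b\preceq(1+t)^{-1}P$. Hence $D=b^{-1}-P$ is positive and invertible, and the last inequality becomes $\pm X\preceq D$. Thus $D^{-1/2}XD^{-1/2}$ is a self-adjoint contraction. Squaring it gives

$$XD^{-1}X\preceq D. \tag{17}$$

Let $f(s)=s/(1+s)$ for $s\ge0$. Then

$$\tau(P-b)\overset{(a)}{=}\tau(f(D))\overset{(b)}{\ge}\tau\big(f(XD^{-1}X)\big)\overset{(c)}{=}\tau\big(f(D^{-1/2}X^2D^{-1/2})\big)\overset{(d)}{\ge}\tau\big(f(D^{-1})\big)\overset{(e)}{=}\tau(b),$$

where (a) and (e) use $b=(P+D)^{-1}$; (b) uses (17) and (F2); (c) uses (F2) with $g=D^{-1/2}X$; and (d) uses $X^2\succeq P$ and (F2). Since $\tau(b)=\tau(PB)$, this is (6). ∎

### A.3 Proof of Lemma 3

The sequence $(s_n)$ lies in $L_1$ by (F5) and increases by (F1). Write $s=s_n$, $c=c_n$, and $h=\Delta s_n\succeq0$. Then

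$$c^*c=s^2-(s-h)^2\preceq sh+hs.$$

Let $q=\mathbf 1_{[1/k,k]}(s)$ and $f=qs^{-1/2}$, defined by functional calculus. Both $f$ and $fs$ are bounded, so

$$\|cf\|_2^2\le\tau(fshf+fhsf)=2\tau(qh)\le2\tau(h).$$

Since $cq=cfs^{1/2}$, we obtain

$$2\langle z,cq\rangle=2\operatorname{Re}\tau\big((zs^{1/2})^*cf\big)\le\|zs^{1/2}\|_2^2+2\tau(h).$$

As $k\to\infty$, the projection $q$ increases to the support of $s$. Since $c^*c\preceq s^2$, it follows that $cq\to c$ in $L_1$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

While $x_n$ is being processed, all operators in the algorithm belong to $\mathcal M_n$. The operator $S$ only increases. By (F1), $W$ also increases and satisfies $W\succeq\delta1$.

Let $\theta=p/(p+1)$ and define the comparison operator

$$R=(a^{p+1}+S)^{1/(p+1)}.$$

Then $W^p=S^\theta$ and $R^p=(a^{p+1}+S)^\theta$.

Consider one update made while processing $x_n$ with $n\le N$. Let $G=\eta\delta^pW^{1/2}PW^{1/2}$, and mark the updated operators with a hat. We have $G\preceq\eta\delta^pW\preceq\eta S$, so $\widehat W\preceq(1+\eta)W$ by (F1). This gives the lower bound

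$$\tau(\widehat W^p)-\tau(W^p)\overset{(a)}{\ge}\theta\,\tau(\widehat W^{-1}G)\overset{(b)}{\ge}\frac{\theta}{1+\eta}\,\tau(W^{-1}G)=\frac{\theta\eta\delta^p}{1+\eta}\,\tau(P), \tag{18}$$

where (a) uses (F3) with $f(t)=t^\theta$, $y=\widehat S$, and $y'=S$; and (b) uses (F1).

Next, the operator concavity in (F1) gives

$$R\succeq2^{1/(p+1)}\,\frac{a+W}{2}. \tag{19}$$

Let $A=W^{-1/2}aW^{-1/2}$, so that $\pm Y\preceq A$. Then

$$\begin{aligned}
\tau(\widehat R^p)-\tau(R^p)&\overset{(a)}{\le}\theta\,\tau(R^{-1}G)\\
&\overset{(b)}{\le}2\cdot2^{-1/(p+1)}\,\theta\eta\delta^p\,\tau\big(P(1+A)^{-1}\big)\\
&\overset{(c)}{\le}2^{-1/(p+1)}\,\theta\eta\delta^p\,\tau(P)\\
&\overset{(d)}{\le}\kappa\big(\tau(\widehat W^p)-\tau(W^p)\big),
\end{aligned}$$

where (a) uses (F3) with $y=a^{p+1}+S$ and $y'=y+G$; (b) uses (19), (F1), and the identity $W^{1/2}(a+W)^{-1}W^{1/2}=(1+A)^{-1}$; (c) uses Lemma 2; and (d) uses (18).

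We sum this inequality over all updates made so far. Since $W^p\preceq R^p$ by (F1), we obtain

$$\tau(W^p)\le\tau(R^p)\le\tau\big((a^{p+1}+\delta^{p+1}1)^\theta\big)+\kappa\,\tau(W^p)\le\tau(a^p)+\delta^p+\kappa\,\tau(W^p).$$

Thus the bound (8) holds for the current $W$ after every update. By (18), each update for $x_n$ increases $\tau(W^p)$ by at least $\theta\eta\delta^p\epsilon_n/(1+\eta)$. Hence there are only finitely many updates for each $n\le N$. ∎

### B.2 Proof of Theorem 1

Let $\nu=\min\{p,1\}$, so that $\|\cdot\|_p^\nu$ is subadditive. Fix $\xi,\delta,\eta>0$ with $\kappa<1$.

**(i) Truncation.** Choose bounded self-adjoint $x_n'\in\mathcal M_n$ with $\sum_n\|x_n-x_n'\|_p^\nu\le\xi$. The operator $a'=a+\sum_n|x_n-x_n'|$ satisfies

$$\pm x_n'\preceq a'\qquad\text{and}\qquad\|a'\|_p^\nu\le\|a\|_p^\nu+\xi.$$

We run Algorithm 1 on $(x_n')$, with tolerances chosen so that $\sum_n(\epsilon_n^{1/p}\|x_n'\|_\infty)^\nu\le\xi$.

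**(ii) Bounded majorants.** Fix $N$. For $t>0$, let $a_t=\min\{a',t\}$ and

$$\tilde a_t=a_t+\sum_{n\le N}\big[(x_n'-a_t)_++(-x_n'-a_t)_+\big].$$

This operator is bounded and dominates $\pm x_n'$ for $n\le N$. Since $\pm x_n'-a_t\preceq a'-a_t$, (F2) gives

$$\|(\pm x_n'-a_t)_+\|_p\le\|a'-a_t\|_p.$$

Hence $\tilde a_t\to a'$ in $L_p$ as $t\to\infty$. The algorithm depends on neither $t$ nor $N$. Applying Lemma 4 with $\tilde a_t$ and letting $t\to\infty$, we get

$$(1-\kappa)\|W_N\|_p^p\le\|a'\|_p^p+\delta^p\qquad\text{for all }N. \tag{20}$$

**(iii) Remaining violations.** Let $Y$ and $P$ be the operators at the moment when $W_n$ is output. Let $q=\mathbf 1_{(0,\infty)}(x_n'-W_n)$, and let $q'$ be the projection onto the range of $W_n^{1/2}q$. Since $W_n$ is invertible, this range is closed and $\tau(q')=\tau(q)$.

We have $x_n'-W_n=W_n^{1/2}(Y-1)W_n^{1/2}$. Hence the quadratic form of $Y-1$ is strictly positive on every nonzero vector in the range of $q'$. It is nonpositive on the range of $1-P$. Therefore $q'\wedge(1-P)=0$, which implies $\tau(q)\le\tau(P)\le\epsilon_n$.

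Since $x_n'-W_n\preceq\|x_n'\|_\infty1$, we conclude that

$$\|(x_n'-W_n)_+\|_p\le\epsilon_n^{1/p}\|x_n'\|_\infty.$$

The same argument applies to $-x_n'$. Thus the operators $\rho_n=(x_n'-W_n)_++(-x_n'-W_n)_+$ satisfy $\sum_n\|\rho_n\|_p^\nu\le2\xi$.

**(iv) Correction.** Define

$$w_n=W_n+\sum_{k\le n}\big(\rho_k+|x_k-x_k'|\big).$$

This sequence is adapted and increasing, with $w_n\succeq\delta1$ and $\pm x_n\preceq w_n$. Moreover, $\|w_n\|_p^\nu\le\|W_n\|_p^\nu+3\xi$. Together with (20), this proves (9) for sufficiently small $\xi,\delta,\eta$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

We have $d_n=\mathbf J_nz_n-\mathbf J_{n-1}z_{n-1}$. The polarization identity $2\langle z,\mathbf Jz'\rangle=\|z\|_{\mathbf J}^2+\|z'\|_{\mathbf J}^2-\|z-z'\|_{\mathbf J}^2$ gives

$$\begin{aligned}
2\langle z_{n-1},d_n\rangle&=\|z_n\|^2_{\mathbf J_n}-\|z_{n-1}\|^2_{\mathbf J_{n-1}}+\|z_{n-1}\|^2_{\Delta\mathbf J_n}-\|\Delta z_n\|^2_{\mathbf J_n},\\
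2\langle z_n,d_n\rangle&=\|z_n\|^2_{\mathbf J_n}-\|z_{n-1}\|^2_{\mathbf J_{n-1}}+\|z_n\|^2_{\Delta\mathbf J_n}+\|\Delta z_n\|^2_{\mathbf J_{n-1}}.
\end{aligned}$$

Moreover, $\langle z_{n-1},d_n\rangle=0$. For $n=1$, this holds because $z_0=0$. For $n\ge2$, it holds because $z_{n-1}\in\mathcal M_{n-1}$ and $\mathcal E_{n-1}d_n=0$. Summing the two identities over $n\le N$ gives (10) and (11). ∎

### C.2 Proof of Lemma 6

Fix a preconditioned representation and let $t_n=\tau(u_n+w_n)$. From (10) and (5), we get

$$\sum_{n\le N}\|\Delta z_n\|^2_{\mathbf J_{n-1}}\le\sum_{n\le N}\|\Delta z_n\|^2_{\mathbf J_n}\le2t_N. \tag{21}$$

Write $d_n=\mathbf J_{n-1}\Delta z_n+g_n$, where $g_n=(\Delta\mathbf J_n)z_n$ satisfies $\|g_n\|_1\le\Delta t_n$. Define

$$m_n=\Delta z_n-\mathcal E_{n-1}\Delta z_n,\qquad h_n=g_n-\mathcal E_{n-1}g_n.$$

We have $\mathcal E_{n-1}d_n=0$, and the weights $u_{n-1},w_{n-1}$ are affiliated with $\mathcal M_{n-1}$. Therefore,

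$$d_n=m_nw_{n-1}+u_{n-1}m_n+h_n. \tag{22}$$

Each of the three terms forms a sequence of martingale differences. The map $\mathrm{id}-\mathcal E_{n-1}$ is a contraction on $L_2$ and commutes with multiplication by these weights and their square roots. Hence

$$\|m_n\|_{\mathbf J_{n-1}}\le\|\Delta z_n\|_{\mathbf J_{n-1}}. \tag{23}$$

For $n\le N$, (F4) gives a contraction $k_n$ with $w_{n-1}^{1/2}=k_nw_N^{1/2}$. Thus $m_nw_{n-1}=(m_nw_{n-1}^{1/2}k_n)\,w_N^{1/2}$. The operator $m_n^*u_{n-1}$ factors through $u_N^{1/2}$ in the same way. With all tuples and sums taken over $n\le N$, we obtain

$$\begin{aligned}
\|(m_nw_{n-1})\|_c+\|(m_n^*u_{n-1})\|_c
&\overset{(a)}{\le}\Big(\tau(w_N)\sum\nolimits_n\|m_nw_{n-1}^{1/2}\|_2^2\Big)^{1/2}+\Big(\tau(u_N)\sum\nolimits_n\|u_{n-1}^{1/2}m_n\|_2^2\Big)^{1/2}\\
&\overset{(b)}{\le}\Big(t_N\sum\nolimits_n\|m_n\|^2_{\mathbf J_{n-1}}\Big)^{1/2}\\
&\overset{(c)}{\le}\sqrt2\,t_N,
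\end{aligned}$$

where (a) uses (F5); (b) uses the Cauchy–Schwarz inequality and (5); and (c) uses (21) and (23). In addition, (F5) gives $\|(h_n)\|_c\le2\sum_n\|g_n\|_1\le2t_N$.

Let $y$ and $y'$ be the martingales with differences $m_nw_{n-1}+h_n$ and $u_{n-1}m_n$, respectively. They do not depend on $N$, and $x=y+y'$ by (22). The truncated Hardy norms increase with $N$, so

$$\|y\|_{\mathcal H^1_c}+\|y'\|_{\mathcal H^1_r}\le(2+\sqrt2)\sup_Nt_N.$$

This proves the first claim. If $u_n\equiv0$, then $y=x$, which proves the second. ∎

### C.3 Proof of Lemma 7

**(i) Existence of $z_n$.** The unit ball of $\mathcal M_n$ is weak\* compact, and $z\mapsto\langle z,x_n\rangle$ is weak\* continuous. For positive $v\in L_1$, the maps $z\mapsto zv^{1/2}$ and $z\mapsto v^{1/2}z$ are continuous from the weak\* topology to the weak topology of $L_2$. By (5), the objective on line 3 is therefore weak\* upper semicontinuous, and it attains its maximum.

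**(ii) Representation.** First-order optimality gives $\langle z-z_n,r_n\rangle\le0$ for every contraction $z\in\mathcal M_n$. Since $r_n\in L_1(\mathcal M_n)$, this means $\langle z_n,r_n\rangle=\|r_n\|_1$. Let $r_n=v|r_n|$ be the polar decomposition. Then

$$\big\|(z_n-v)|r_n|^{1/2}\big\|_2^2=\big\|z_n|r_n|^{1/2}\big\|_2^2+\|r_n\|_1-2\langle z_n,r_n\rangle\le0.$$

Consequently,

$$z_n|r_n|=r_n\qquad\text{and}\qquad\big\|z_n|r_n|^{1/2}\big\|_2^2=\tau(\Delta\ell_n). \tag{24}$$

It follows that $x_n=\mathbf V_nz_n+z_n|r_n|=u_nz_n+z_nw_n$. The weights are positive, adapted, and integrable, and they increase by (F1). Hence the output is a preconditioned representation.

**(iii) Trace bound.** Let $\mathbf K_nz=u_nz+zs_n$ and $\sigma_n=\tau(u_n+s_n)$. Then

$$2\langle\Delta z_n,d_n\rangle\overset{(a)}{\le}\|\Delta z_n\|^2_{\mathbf K_n}+2\Delta\sigma_n\overset{(b)}{\le}\|\Delta z_n\|^2_{\mathbf K_{n-1}}+6\Delta\sigma_n\overset{(c)}{\le}\|\Delta z_n\|^2_{\mathbf J_{n-1}}+6\Delta\sigma_n,$$

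where (a) uses Lemma 3 for $(c_k)$ with $z=\Delta z_n$ and for $(b_k^*)$ with $z=(\Delta z_n)^*$; (b) uses (5) for $\Delta\mathbf K_n$ and the bound $\|\Delta z_n\|_\infty\le2$; and (c) uses $s_{n-1}\preceq w_{n-1}$.

We substitute this into (11). The terms $\|\Delta z_n\|^2_{\mathbf J_{n-1}}$ cancel, and we obtain

$$\sum_{n\le N}\|z_n\|^2_{\Delta\mathbf J_n}\le6\sigma_N.$$

Since $\Delta w_n\succeq|r_n|$, the left-hand side is at least $\tau(\ell_N)$ by (24). Therefore $\tau(u_N+w_N)=\sigma_N+\tau(\ell_N)\le7\sigma_N$. ∎

### C.4 Proof of Theorem 2

The lower bounds are Lemma 6. For the upper bounds, let $x=y+y'$ and apply Lemma 7 with $c_n=\Delta y_n$ and $b_n=\Delta y_n'$. This gives

$$\mathcal R(x)\le7\big(\|y\|_{\mathcal H^1_c}+\|y'\|_{\mathcal H^1_r}\big),$$

and we take the infimum over all decompositions. For $y'=0$, Algorithm 2 outputs $u_n\equiv0$, which gives the bound on $\mathcal R_c(x)$. ∎

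### C.5 Proof of Theorem 3

Let $x_n=\alpha y_n\beta$ with contractions $y_n$. After rescaling, we may assume $\|\alpha\|_2=\|\beta\|_2$. Consider the algebra $M_2(\mathcal M)$ with its normalized trace $\tau_2$ and the filtration $M_2(\mathcal M_n)$. With $C=\operatorname{diag}(\alpha,\beta^*)$, define

$$X_n=\begin{pmatrix}0&x_n\\x_n^*&0\end{pmatrix}=C\begin{pmatrix}0&y_n\\y_n^*&0\end{pmatrix}C^*.$$

Then $\pm X_n\preceq CC^*$ and $\tau_2(CC^*)=\|\alpha\|_2\|\beta\|_2$. Theorem 1 with $p=1$ gives an adapted increasing sequence $(\Omega_n)$, bounded below by a positive multiple of $1$, such that

$$\pm X_n\preceq\Omega_n\qquad\text{and}\qquad\tau_2(\Omega_n)\le(2+\sqrt2)\|\alpha\|_2\|\beta\|_2+\epsilon.$$

Conjugation by $\operatorname{diag}(1,-1)$ maps $X_n$ to $-X_n$. Averaging $\Omega_n$ with its conjugate therefore preserves all these properties. We may thus assume that $\Omega_n=\operatorname{diag}(2u_n,2w_n)$, in which case $\tau_2(\Omega_n)=\tau(u_n+w_n)$.

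By Lemma 1, $X_n=\frac12(\Omega_nZ_n+Z_n\Omega_n)$ for a contraction $Z_n\in M_2(\mathcal M_n)$. The upper right entry $z_n$ of $Z_n$ is a contraction, and it satisfies $x_n=u_nz_n+z_nw_n$. Taking the infimum over $\epsilon$ and over the factorizations gives

$$\mathcal R(x)\le(2+\sqrt2)\|x\|_{\mathcal H^1_{\max}}.$$

Lemma 6 now yields (13).

For the second claim, apply Theorem 1 with $p=1/2$ to the sequence $(x_n^*x_n)$ and the majorant $a^2$. For any $\epsilon>0$, we obtain an adapted increasing sequence $v_n\succeq x_n^*x_n$ with

$$\tau(v_n^{1/2})\le(1-2^{-2/3})^{-1}\tau(a)+\epsilon.$$

The sequence $w_n=v_n^{1/2}$ increases by (F1). By (F4), $x_n=z_nw_n$ for contractions $z_n\in\mathcal M_n$. Hence $\mathcal R_c(x)\le(1-2^{-2/3})^{-1}\tau(a)$. The claim follows from Lemma 6, since $(2+\sqrt2)(1-2^{-2/3})^{-1}<10$. ∎

### C.6 Proof of Theorem 4

Let $\mathcal V$ be the real space of $2N$-tuples $g=(g_n^+,g_n^-)_{n\le N}$ of self-adjoint operators in $L_1$. Define the sublinear functional

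$$\rho(g)=\inf\big\{\tau(a):\ a\succeq0,\ \ a\succeq g_n^+\ \text{ and }\ a\succeq g_n^-\ \text{ for all }n\le N\big\}.$$

It satisfies $\rho(g)\le\sum_n(\|g_n^+\|_1+\|g_n^-\|_1)$.

Consider the subspace of tuples $g=(\mathcal E_nx,-\mathcal E_nx)_{n\le N}$ with self-adjoint $x\in L_1$. On this subspace, let $\Phi(g)=\tau(b\,\mathcal E_Nx)=\tau(bx)$. Applying (15) and (13) to the martingale $(\mathcal E_{\min\{n,N\}}x)_n$, we get

$$\Phi(g)\le K\rho(g),\qquad\text{where}\quad K=\sqrt2\,(2+\sqrt2)^2\|b\|_{\mathrm{BMO}}\le17\|b\|_{\mathrm{BMO}}.$$

By the Hahn–Banach theorem, $\Phi$ extends to $\mathcal V$ with $\Phi\le K\rho$. The extension is continuous, so

$$\Phi(g)=\sum_{n\le N}\tau(y_n^+g_n^++y_n^-g_n^-)$$

for some self-adjoint $y_n^\pm\in\mathcal M$.

If all entries of $g$ are negative semidefinite, then $\rho(g)=0$, which gives $y_n^\pm\succeq0$. If all entries equal the same operator $a\succeq0$, then $\rho(g)=\tau(a)$, which gives $\sum_n(y_n^++y_n^-)\preceq K1$. Finally, restricting $\Phi$ to the original subspace gives

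$$\tau(bx)=\tau\Big(x\sum_{n\le N}\mathcal E_n(y_n^+-y_n^-)\Big)$$

for all self-adjoint $x\in L_1$. This proves (16). ∎
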